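# Safe Backstepping with Missing Sensors: An Exact Test for Integrator Chains with Unmatched Power-Law Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping gives input-to-state safety (ISSf) under unmatched disturbances when the whole state is measured. We ask which measurements are needed. For integrator chains with unconstrained input, an exactly measured top layer, and disturbance gains of power-law growth, we give a necessary and sufficient degree test. It covers every placement of the disturbances and of the remaining exact or noisy sensors. If the test passes, then for given bounds on the disturbance, noise, and initial state, the top layer can be kept in any compact regular set from inside that set. If it fails, even by equality, then for a large enough disturbance bound no causal controller guarantees that solutions exist for all time. Sufficiency extends to strict-feedback systems whose control gains have full column rank and depend only on exactly measured states. There the full-state ISSf bound is retained, and exact sensors on every other layer always suffice. Finally, for chains with known drift and small additive disturbances, the top sensor alone gives arbitrarily tight safety at every depth if the Jacobian of the drift grows sublinearly. From four layers on, quadratic drift can make this impossible.

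## I. Introduction

Control barrier functions (CBFs) [2] turn a state constraint into a condition on the input. Their input-to-state safe (ISSf) variants [3] bound the constraint violation by a function of the disturbance size. Building on CBF backstepping [4], Cohen, Ong, and Ames [1] constructed such functions for strict-feedback systems with unmatched disturbances. Their controller reads every layer of the state exactly.

This requirement is closely tied to matching. In an integrator chain with matched uncertainty, every state is a derivative of the first, and a high-gain observer can replace the missing sensors on compact sets [10], [11]. An unmatched disturbance removes this option. If $\dot x_1=x_2+d_1$, an exact measurement of $x_1$ determines $x_2$ only up to a bounded error, which cannot be differentiated. At the same time, holding $x_1$ in a narrow set against $d_1$ forces large, fast motion in the lower layers, where the nonlinearities are then strongest.

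Work on CBFs with imperfect information mostly starts from a state estimate and accounts for its error [5]–[8], or designs observers for linear plants [9]. The nonlinear control literature is closer to our question. Almost disturbance decoupling by output feedback is known for output-dependent nonlinearities [18]. Strict-feedback systems with a noisy sensor on every state are treated in [15], [16]. For unmeasured states, Mazenc, Praly, and Dayawansa [12] showed that growth above a threshold permits unobserved finite escape and prevents global stabilization. High-gain and homogeneous designs handle growth below such thresholds [13], [14]. To our knowledge, no necessary and sufficient condition is available under unmatched disturbances that covers critical growth, products of unmeasured states, and general sensor placements.

This paper gives such a condition for integrator chains with power-law disturbance gains. Throughout, the input is unconstrained, the top layer is measured exactly, and designs may use bounds on the disturbance, noise, and initial state. The contributions are:

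i) A controller that retains the ISSf bound of [1] from partial measurements, under a growth condition on the unmeasured layers and rank conditions on control gains that depend only on exactly measured states (Theorem 1).

ii) A proof that, for integrator chains, critical growth defeats every causal controller once the disturbance bound is large enough, even from a known initial state (Theorem 2). For power-law gains this yields an exact test (Theorem 3).

iii) For chains with known drift and small additive disturbances, a controller that tolerates every growth exponent below two using only the top sensor (Theorem 4). With $N\ge4$ layers, two is sharp. An arbitrarily small time-varying uncertainty in one coefficient can lower the threshold to $(N-1)/(N-2)$ (Theorem 5).

The first result combines the semiglobal and scaling methods of [10], [13] with the observation, present in [16], that bounded errors in lower layers can be absorbed above. The main new arguments are those for ii) and iii).

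## II. Background

**Strict-Feedback Systems and ISSf:** Consider $N\ge2$ layers,

$$\dot x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1}+w_i(\bar x_i)d,\qquad i=1,\dots,N, \tag{1}$$

where $\bar x_i=(x_1,\dots,x_i)$, $x_1\in\mathbb R^{m_1}$, the other layers lie in $\mathbb R^m$, and $x_{N+1}=u\in\mathbb R^m$. The maps $f_i,w_i$ are locally Lipschitz, the $g_i$ are $C^1$, and $d$ is measurable and bounded. We write $|\cdot|$ for the Euclidean norm and set $\Delta_i=f_i+w_id$.

The constraint set is $\mathcal S_1=\{x_1: h_1(x_1)\ge0\}$. We assume that $h_1$ is $C^2$ and that $X_1=\{h_1\ge-\beta\}$ is compact for some $\beta>0$. By [1, Lemma 3], the optimal-decay ISSf-CBF property for the top layer amounts to

$$h_1\le0,\ \ L_{g_1}h_1=0\quad\Longrightarrow\quad L_{f_1}h_1+\theta_{\rm d}\alpha(h_1)>\tfrac1\varepsilon|L_{w_1}h_1|^2, \tag{2}$$

where $\theta_{\rm d},\varepsilon>0$ and $\alpha$ is of extended class $\mathcal K$. We use (2) only on $X_1$. With the full state measured, the resulting guarantee in [1] is

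$$h_1(x_1(t))\ge-\gamma(\|d\|_\infty),\qquad \gamma(\delta)=-\alpha^{-1}\!\Big(-\frac{\varepsilon\delta^2}{2\theta_{\rm d}}\Big). \tag{3}$$

**Sensors and Controllers:** Layers in a set $\mathcal E\ni1$ have exact sensors, $y_j=x_j$. Layers in a set $\mathcal N$ have noisy sensors, $y_j=x_j+n_j$. The noise is measurable and satisfies $|n_j(t)|\le\nu$ for a fixed $\nu>0$. The other layers have no sensor.

A *controller* is any deterministic rule that computes $u(t)$ from the measurements on $[0,t]$. It may be discontinuous and have infinite memory. We require only that, for each initial state, disturbance, and noise, the closed loop has a maximal solution of which every other solution is a restriction.

**Definition 1.** A layer $a$ is an *anchor* if it has a sensor or if $a-1\in\mathcal E$. We write $a(i)$ for the largest anchor not exceeding $i$. The *block* of an anchor $a$ consists of the layers $i$ with $a(i)=a$.

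Anchors are the layers that can be read up to a bounded error, either directly or from the rate of the layer above. Layers 1 and 2 are always anchors. An exactly measured layer forms a block by itself.

## III. ISSf Backstepping from Partial Measurements

We backstep over blocks instead of single layers, under two assumptions.

**Assumption 1.** For $i\ge2$, the matrix $g_i$ is invertible and depends only on layers in $\mathcal E$. If layer 2 has no sensor, then $g_1$ has full column rank.

**Assumption 2.** For every layer $i$, with $a=a(i)$,

$$\lim_{\ell\to\infty}\frac{(|f_i|+\|w_i\|)(x_1,\dots,x_a,\ell x_{a+1},\dots,\ell^{\,i-a}x_i)}{\ell^{\,i-a+1}}=0 \tag{4}$$

uniformly on compact sets.

Condition (4) holds automatically when $i$ is an anchor. It restricts only the growth in the unmeasured states that follow the anchor within the same block.

The controller sends a command $r_a$ to each anchor $a\ge2$. The first is

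$$r_2=\min\{t/t_0,1\}\,\mathbf k(x_1), \tag{5}$$

where $\mathbf k$ is a $C^1$ virtual controller. An anchor without a sensor is read through the filter

$$\dot\chi_a=\lambda(x_{a-1}-\chi_a),\quad \chi_a(0)=x_{a-1}(0),\quad y_a=\lambda g_{a-1}^\dagger(x_{a-1}-\chi_a), \tag{6}$$

where $\dagger$ denotes the left pseudoinverse.

For a block $\{a,\dots,a+k-1\}$, let $(A,B,C)$ describe $k$ integrators in series on $\mathbb R^m$, with the first state as output. Fix $K,L$ such that $A-BK$ and $A-LC$ are Hurwitz. Set $G_l=g_a\cdots g_{a+l-1}$, which the controller can evaluate by Assumption 1. The block has its own gain $\ell=\ell_a$ and runs

$$\begin{aligned}\dot{\hat\zeta}&=\ell\big[(A-BK-LC)\hat\zeta+L(y_a-r_a)\big],\qquad \hat\zeta(0)=0,\\ r_{a+k}&=-\ell^kG_k^{-1}K\hat\zeta .\end{aligned} \tag{7}$$

The input is $u=r_{N+1}$. The design rests on the fact that the tracking error of a block has a bound independent of its gain.

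**Lemma 1.** *There is $c\ge1$, independent of $\ell>0$, such that solutions of*

$$\dot\zeta=\ell(A\zeta-BK\hat\zeta+\pi),\qquad \dot{\hat\zeta}=\ell\big[(A-BK-LC)\hat\zeta+L(C\zeta+n)\big] \tag{8}$$

*with $\hat\zeta(0)=0$ satisfy $|(\zeta,\hat\zeta)(t)|\le c\big(|\zeta(0)|+\sup_{[0,t]}|n|+\sup_{[0,t]}|\pi|\big)$.*

*Proof.* Rescaling time removes $\ell$. In the coordinates $(\zeta,\zeta-\hat\zeta)$, the system matrix is block triangular with diagonal blocks $A-BK$ and $A-LC$. It is therefore Hurwitz, and variation of constants gives the bound. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $\bar\delta>0$ and a compact set $\mathcal X_0$ of initial states on which $h_1>0$.*

*(a) Suppose (2) holds on $X_1$ and $\varepsilon\bar\delta^2<-2\theta_{\rm d}\alpha(-\beta)$. Then (5)–(7) can be tuned so that every solution from $\mathcal X_0$ with $\|d\|_\infty\le\bar\delta$ exists for all time, is bounded, and satisfies (3).*

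*(b) Suppose instead that $L_{g_1}h_1\ne0$ wherever $h_1=0$. Then the same holds with (3) replaced by $x_1(t)\in\mathcal S_1$.*

*Proof.* Let $R$ bound $|x|$ on $\mathcal X_0$, and take one constant $c$ in Lemma 1 for all blocks. For the block of an anchor $a\ge2$, define

$$\zeta_0=x_a-r_a,\qquad \zeta_l=\ell^{-l}G_lx_{a+l}\quad(1\le l<k),\qquad \xi_a=(\zeta,\hat\zeta).$$

We will choose a bound $\nu_a$ for $|y_a-x_a|$ and set $\varrho_a=c(R+\nu_a+3)$. All estimates are made on the region $\Omega$ where $x_1\in X_1$ and $|\xi_a|\le\varrho_a$ for every such $a$.

*Step 1: Reading errors.* If $a$ has a sensor, take $\nu_a=\nu$. Otherwise set $z=\lambda(x_{a-1}-\chi_a)-g_{a-1}x_a$. Then $y_a-x_a=g_{a-1}^\dagger z$ and

$$\dot z=\lambda(\Delta_{a-1}-z)-\tfrac{d}{dt}(g_{a-1}x_a).$$

If $\lambda\ge|\frac{d}{dt}(g_{a-1}x_a)|$ on $\Omega$, we may therefore take

$$\nu_a=\max\|g_{a-1}^\dagger\|\,\big(R\max\|g_{a-1}\|+\max|\Delta_{a-1}|+1\big).$$

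These maxima depend only on $\bar\delta$ and on bounds for $x_1,\dots,x_{a-1}$. The gain $\lambda$ will be chosen last.

*Step 2: The top layer.* Since $X_1$ is compact, $\nu_2$ and $\varrho_2$ are determined. In case (a), choose $\mathbf k$ so that

$$L_{f_1}h_1+L_{g_1}h_1\,\mathbf k-\varrho_2|L_{g_1}h_1|+\theta_{\rm d}\alpha(h_1)>\tfrac1\varepsilon|L_{w_1}h_1|^2 \tag{9}$$

on the compact band $-\beta\le h_1\le0$. The choice $\mathbf k=\kappa(L_{g_1}h_1)^\top$ works for large $\kappa$. Indeed, (2) gives (9) near the zeros of $L_{g_1}h_1$, and elsewhere $|L_{g_1}h_1|$ is bounded below.

On $\Omega$ we have $|x_2|\le\max_{X_1}|\mathbf k|+\varrho_2$, whatever $t_0$ is. Hence $t_0$ can be chosen so that $h_1>0$ on $[0,t_0]$. For $t\ge t_0$, (9) gives

$$\dot h_1>-\theta_{\rm d}\alpha(h_1)-\tfrac\varepsilon4\|d\|_\infty^2$$

on the band. Thus $\dot h_1>0$ whenever $h_1\le-\gamma(\|d\|_\infty)$. So (3) holds, and in particular $h_1>-\beta$, as long as the solution stays in $\Omega$.

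In case (b), first decrease $\beta$ so that $L_{g_1}h_1\ne0$ on the band. A large $\kappa$ then gives $\dot h_1>0$ there for $t\ge t_0$ and all $|d|\le\bar\delta$. The same argument yields $h_1\ge0$.

*Step 3: The block gains.* Suppose the earlier gains and the numbers $\nu_a,\varrho_a$ are fixed. On $\Omega$, and under the earlier reading bounds, $x_1,\dots,x_a$, $r_a$, and $\dot r_a$ are bounded independently of $\ell_a$ and of all later choices. By Assumption 1, so are $G_l^{\pm1}$ for $l\le k$ and $\dot G_l$ for $l<k$.

The numbers $\nu_{a+k}$ and $\varrho_{a+k}$ of the next anchor are also determined at this point. If that anchor has no sensor, then $k=1$, and Step 1 needs only bounds on $x_1,\dots,x_a$.

Direct differentiation shows that $\xi_a$ satisfies (8) with $n=y_a-x_a$ and

$$\pi_0=\frac{\Delta_a-\dot r_a}{\ell},\qquad \pi_l=\frac{G_l\Delta_{a+l}+\dot G_lx_{a+l}}{\ell^{\,l+1}}\quad(1\le l<k), \tag{10}$$

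except that $\ell^{-k}G_k(x_{a+k}-r_{a+k})$ is added to $\pi_{k-1}$. This term is zero in the last block and has norm at most $\ell^{-k}\|G_k\|\varrho_{a+k}$ otherwise.

On $\Omega$ we have $x_{a+l}=O(\ell^l)$, so (4) implies that $\pi\to0$ uniformly as $\ell\to\infty$. Also $r_a(0)=0$. We can therefore choose $\ell_a$ so that $|\pi|\le1$ on $\Omega$ and $|\zeta(0)|\le R+1$.

*Step 4: Invariance.* Once all block gains are fixed, $x$ and $u$ are bounded on $\Omega$. Choose $\lambda$ as required in Step 1. Suppose a solution reaches the boundary of $\Omega$ for the first time. Up to that time all the estimates above apply. Step 2 gives $h_1>-\beta$, and Lemma 1 gives $|\xi_a|\le c(R+\nu_a+2)<\varrho_a$, a contradiction. Hence the solution remains in $\Omega$. The filter states are bounded by Step 1, so the solution is bounded and global. ∎

If the odd layers are measured exactly, every layer is an anchor, and Theorem 1 places no restriction on the growth of $f_i$ or $w_i$. The noise bound affects the gains but does not enter (3).

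## IV. An Exact Sensing Test

We now show that the growth condition is forced by the available information. Consider the chain

$$\dot x_j=x_{j+1}+W_j(\bar x_j)\,d_j,\qquad x_j,d_j\in\mathbb R^m, \tag{11}$$

with $d=(d_1,\dots,d_N)$. Each scalar gain $W_j$ is locally Lipschitz. Either $W_j\equiv0$, or $W_j\ge1$ and we call layer $j$ *disturbed*.

If $j\in\mathcal E$ is undisturbed and $j<N$, a causal controller can compute $x_{j+1}=\dot x_j$ at every $t>0$. For (11) we therefore enlarge $\mathcal E$ by this rule, repeatedly, before determining the anchors.

### A. Escape Under Every Controller

The obstruction in [12] is a solution that escapes while its output reveals nothing. At critical growth, a diverging pair of solutions may become distinguishable before either escapes. We instead let the disturbance create a new ambiguity, at twice the scale, before the old one is resolved. The argument is in the spirit of the limits on feedback in [17].

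**Theorem 2.** *Consider (11). Suppose layer $i$ is not an anchor, let $a=a(i)$ and $k=i-a+1$, and suppose that for some $c_0>0$,*

$$W_i(\bar x_i)\ge c_0\min_{a<j\le i}|x_j|^{k/(j-a)}. \tag{12}$$

*Then there is $\delta^*$, depending only on $N,k,\nu,c_0$, with the following property. For every controller and every initial state, some disturbance with $\|d\|_\infty\le\delta^*$ and some admissible noise produce a solution that does not exist for all time.*

*Proof.* Note that $k\ge2$. Set

$$\eta=\frac1{32\,k!},\qquad \tau_0=\frac{\eta}{k4^N},\qquad \mu=\frac{\min\{\nu,1\}}{8k},$$

$$\delta^*=1+\max\Big\{\frac{k\mu}{\tau_0},\ \frac{k^22^k\mu}{c_0\tau_0(\eta\mu)^k}\Big\}.$$

Suppose, for a contradiction, that all solutions from the given initial state with $\|d\|_\infty\le\delta^*$ are global. Call their restrictions to intervals $[0,T]$ *runs*. We perturb only the first component of each layer, so we write as if $m=1$.

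*Step 1: Hidden perturbations.* We have $a\notin\mathcal E$ because $a+1$ is not an anchor. By the enlargement of $\mathcal E$, some layer before $a$ is disturbed. Let $b<a$ be the last one. Then no layer in $(b,a]$ belongs to $\mathcal E$, and no layer in $(a,i]$ has a sensor.

Let $x$ solve (11) on an interval on which $d=0$ and $n=0$. Let $e$ vanish outside the layers $(b,i]$ and satisfy

$$\dot e_j=e_{j+1}\quad(b<j<i),\qquad \dot e_i=\Phi(t).$$

Then $x+e$ solves (11) with the same input and the same measurements if

$$W_bd_b=-e_{b+1},\qquad W_id_i=\Phi,\qquad n_j=-e_j\quad(j\in\mathcal N).$$

Here the gains are evaluated along $x+e$, and the other disturbances are zero. We call $x+e$ a *hidden perturbation* of $x$. It respects the disturbance and noise bounds if

$$|e_j|\le8k\mu\quad(b<j\le a),\qquad |\Phi|\le(\delta^*-1)W_i. \tag{13}$$

*Step 2: Fans.* A *fan of scale $\ell\ge1$ at time $T$* consists of $k$ runs $x^0,\dots,x^{k-1}$ on $[0,T]$ with identical measurements. We require that the differences $e^q=x^q-x^0$ vanish at time $T$ outside the layers $(b,i]$ and that, for some sign $s$,

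$$e^q_i(T)=sq\,\mu\ell^{k-1},\qquad |e^q_j(T)|\le\eta\mu\ell^{\,j-a}\quad(b<j<i). \tag{14}$$

A fan of scale 1 exists at time $\tau_0$. Take the run with $d=0$, $n=0$ and its hidden perturbations with $e(0)=0$ and $\Phi=q\mu/\tau_0$. Then $|e_j|\le k\mu\tau_0\le\eta\mu$ for $j<i$, and $W_i\ge1$. Hence (13) and (14) hold.

*Step 3: Some member of the fan has large states.* Given a fan of scale $\ell$ at time $T$, continue $x^0$ in closed loop with $d=0$ and $n=0$. Continue the other members as hidden perturbations with $\Phi=0$. Introduce

$$\tau=\ell(t-T),\qquad \hat x_j=\frac{x_j}{\mu\ell^{\,j-a}},$$

and scale $e$ in the same way. The differences still obey an integrator chain. By (14), for $0\le\tau\le2$ and $b<j\le i$,

$$\Big|\hat e^q_j(\tau)-sq\frac{\tau^{i-j}}{(i-j)!}\Big|\le8\eta. \tag{15}$$

Let $J=[1,1+\tau_0]$. For $\tau\in J$ and $a<j\le i$, the values $\hat x^q_j(\tau)$ of distinct members differ by at least $1/k!-16\eta=16\eta$. So at most one member has $|\hat x_j^q(\tau)|<8\eta$.

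There are $k-1$ such layers and $k$ members. At each $\tau\in J$, some member therefore has $|\hat x_j^q|\ge8\eta$ in all these layers. Consequently there are a member $q$, a sign $s'$, and a closed set $E\subset J$ of measure $|E|\ge\tau_0/(2k)$ on which

$$s'\hat x^q_i\ge8\eta,\qquad |\hat x^q_j|\ge8\eta\quad(a<j<i). \tag{16}$$

This holds regardless of the input that the controller applied.

*Step 4: Doubling the scale.* Define $k$ new solutions, indexed by $q'=0,\dots,k-1$. Each agrees with $x^q$ until $\tau=1$. On $J$ it continues as a hidden perturbation of $x^0$ with

$$\Phi=\mu\ell^k\,\frac{s'q'2^{k-1}}{|E|}\,\mathbf 1_E(\tau).$$

Relative to $x^q$, this moves $\hat x_i$ monotonically in the direction $s'$, by a total of $q'2^{k-1}$. It moves each $\hat x_j$ with $b<j<i$ by at most $k2^{k-1}\tau_0\le2^{-N}\eta$.

By (16), every new solution therefore satisfies

$$|x_j|\ge\eta\mu\ell^{\,j-a}\quad\text{on }E,\qquad a<j\le i. \tag{17}$$

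Since $\eta\mu\le1$, (12) gives $W_i\ge c_0(\eta\mu\ell)^k$ on $E$. Also $|\Phi|\le k^22^k\mu\ell^k/\tau_0$. The factors $\ell^k$ cancel, which proves the second bound in (13).

For $b<j\le a$, (15) shows that the scaled difference from $x^0$ is at most $8(k-1)+9\eta\le8k$. Since $\ell^{\,j-a}\le1$, the first bound in (13) holds too.

The new solutions share their input and measurements with $x^0$, so by causality they are runs. At $\tau=1+\tau_0$, their differences from the member $q'=0$ satisfy (14) with $2\ell$ and $s'$ in place of $\ell$ and $s$. They form a fan of scale $2\ell$ at time $T+(1+\tau_0)/\ell$.

*Step 5: The limit.* Repeat with $\ell=1,2,4,\dots$. The fan times increase to a finite limit $T_\infty$. All later runs agree with the member selected in Step 3 up to its branching time. The selected members therefore define one admissible disturbance, one noise signal, and one closed-loop solution on $[0,T_\infty)$.

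By (17), this solution has $|x_i|\ge\eta\mu\ell^{k-1}$ at some time for every $\ell=1,2,4,\dots$. It is unbounded on a finite interval. Extending its disturbance and noise by zero gives the contradiction. ∎

### B. Power-Law Uncertainties

Write $\langle x\rangle=\sqrt{1+|x|^2}$, and let

$$W_i=\sum_{p\in\mathcal P_i}\ \prod_{j\le i}\langle x_j\rangle^{p_j}, \tag{18}$$

where $\mathcal P_i\subset[0,\infty)^i$ is finite and possibly empty. This models a chain whose nonlinearities are known only through polynomial-type growth bounds. We call $\mathcal S_1$ *regular* if $\nabla h_1\ne0$ wherever $h_1=0$.

**Theorem 3.** *For the system (11), (18), with any sensor placement as in Section II and any $\nu>0$, the following are equivalent.*

*(i) For every $\delta$, every regular $\mathcal S_1$, and every compact set of initial states on which $h_1>0$, some controller keeps the state bounded and $x_1$ in $\mathcal S_1$ for all time whenever $\|d\|_\infty\le\delta$.*

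*(ii) For every $\delta$, some controller makes all solutions from the origin with $\|d\|_\infty\le\delta$ exist for all time.*

*(iii) For every layer $i$ and every $p\in\mathcal P_i$, with $a=a(i)$,*

$$\sum_{j=a+1}^{i}(j-a)\,p_j<i-a+1. \tag{19}$$

*Proof.* Write $D$ and $k$ for the left and right sides of (19). Under the scaling in (4), the corresponding term of $W_i$ is $O(\ell^D)$. Thus (iii) implies Assumption 2, and Theorem 1(b) gives (i). Taking $\mathcal S_1$ to be the unit ball shows that (i) implies (ii).

Suppose (iii) fails, so that $D\ge k$ for some term. Then $i>a$. With $\rho=\min_{a<j\le i}|x_j|^{1/(j-a)}$, we have $W_i\ge\max\{1,\rho\}^D\ge\rho^k$. This is (12), so Theorem 2 shows that (ii) fails. ∎

Thus a sensor placement that prevents escape for every disturbance bound already permits arbitrarily tight safety. The theorem is unchanged if locally Lipschitz drifts with $|f_i|\le CW_i$ are added, because a bounded change of $d_i$ creates or cancels them.

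**Remark 1.** If some term has $D>k$, the disturbance need not be large. In Step 4 above, $W_i\ge(\eta\mu\ell)^D$ for large $\ell$, so $|d_i|=O(\ell^{k-D})$. Given $\delta>0$, decrease $\mu$ until $8k\mu\le\delta/2$, and start at a large scale from $k$ initial states that differ only in layer $i$. No controller guarantees global existence from all of them.

**Corollary 1.** *Suppose every layer of (11), (18) is disturbed and all sensors are exact. Let $a_i$ be the least $a\in\{1,\dots,i\}$ for which (19) holds for all $p\in\mathcal P_i$. Then (i) holds if and only if $\mathcal E$ meets every interval $[a_i-1,i]$.*

*In particular, a placement works for all such gains if and only if no two consecutive layers lack a sensor. The least number of sensors in such a placement is $\lceil N/2\rceil$.*

*Proof.* For $j\le i$, the ratio $\max\{j-a,0\}/(i-a+1)$ is nonincreasing in $a$. So layer $i$ passes the test exactly when $[a_i,i]$ contains an anchor, that is, when $\mathcal E$ meets $[a_i-1,i]$.

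A layer that is not an anchor fails the test if $p_i$ is large. A placement that works for all gains must therefore make every layer an anchor, and this is also sufficient. Each sensor provides at most two anchors, and sensors on the odd layers provide all of them. ∎

For a given system, a smallest placement is found by starting from $\mathcal E=\{1\}$, scanning $i=2,\dots,N$, and adding a sensor at $i$ whenever $[a_i-1,i]$ contains none. The intervals that trigger an addition are disjoint and avoid layer 1, so no placement is smaller.

## V. Known Drift and Small Disturbances

With every layer disturbed and only $x_1$ measured, (19) allows growth $|x_N|^p$ in the last layer only for

$$p<p_*:=\frac{N-1}{N-2},$$

which tends to one with the depth. We now show that a known drift can grow much faster if the disturbance is small. Let $N\ge3$ and consider

$$\dot x_i=x_{i+1}+f_i(\bar x_i)+d_i,\qquad y=x_1, \tag{20}$$

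with $x_i\in\mathbb R^m$.

**Assumption 3.** The map $f=(f_1,\dots,f_N)$ is $C^1$, and $\|Df(x)\|=o(|x|)$ as $|x|\to\infty$ with $(x_1,x_2)$ in any fixed bounded set.

### A. Safety by Open-Loop Pulses

Fast motion of $x_2$ requires peaking in the lower layers [19]. The next lemma makes the peaks so narrow that they do not amplify the controller's uncertainty about the state.

**Lemma 2.** *Let Assumption 3 hold. Given $\rho>0$, $\eta\in(0,1]$, and $\sigma=(0,\sigma_2,\dots,\sigma_N)$, there is a continuous open-loop input on an interval $[0,\Theta]$ such that every solution with $|x(0)|\le\rho$ and $\|d\|_\infty\le1$ exists there and satisfies*

$$|x(\Theta)-x(0)-\sigma|\le\eta,\qquad |x_1(t)-x_1(0)|\le\eta .$$

*Proof.* Let $F$ be the vector field of (20) with $u=0$ and $d=0$. Define

$$\omega(s)=1+\max|F(x^\circ+e)-F(x^\circ)|,$$

where the maximum is over $|e|\le\rho+1$, $|x_1^\circ|\le1$, $|x_2^\circ|\le|\sigma_2|+1$, and $\max_i|x_i^\circ|\le s$. The function $\omega$ is continuous and nondecreasing, and $\omega(s)=o(s)$ by Assumption 3.

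Set $\eta'=\eta/(2N)$. It suffices to find an undisturbed solution $x^\circ$ from the origin such that

$$\begin{gathered}|x_1^\circ|<\eta',\qquad |x_2^\circ|<|\sigma_2|+1\qquad\text{on }[0,\Theta],\\ |x_i^\circ(\Theta)-\sigma_i|<\eta',\qquad \int_0^\Theta\omega(|x_i^\circ|)\,dt<\eta'\qquad\text{for all }i.\end{gathered} \tag{21}$$

Indeed, under the same input, $e=x-x^\circ$ satisfies $|\dot e|\le\sum_i\omega(|x_i^\circ|)$ while $|e|\le\rho+1$. So $e$ moves by less than $\eta/2$, and both conclusions follow.

Start with $x_2^\circ=\sigma_2t/\Theta$ and solve the first equation for $x_1^\circ$. For small $\Theta$, the conditions in (21) on layers 1 and 2 hold, and $\Theta\omega(0)<\eta'$.

Suppose $C^1$ functions $x^\circ_1,\dots,x^\circ_j$, with $j<N$, start at zero, solve the first $j-1$ equations, and satisfy their conditions in (21). They solve the first $j$ equations with the continuous virtual input $v=\dot x_j^\circ-f_j$.

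Divide $[0,\Theta]$ into $M\ge2$ equal intervals. On each, replace $v$ by its integral over that interval times a nonnegative smooth bump of integral one, supported in an interior interval of length $\Theta/M^2$. Add $\sigma_{j+1}$ times a smooth cutoff that rises from 0 to 1 on the last interval. The resulting $v_M$ has $v_M(0)=0$ and $v_M(\Theta)=\sigma_{j+1}$.

As $M\to\infty$, the $L^1$ norms of $v_M$ stay bounded, the measures of their supports tend to zero, and $\int_0^tv_M\to\int_0^tv$ uniformly. For every $\kappa>0$ there is $C_\kappa$ with $\omega(s)\le\kappa s+C_\kappa$. Applying this on the support gives

$$\int_0^\Theta\omega(|v_M|)\,dt\to\Theta\omega(0)<\eta'.$$

The virtual input enters additively, so Grönwall's inequality shows that the solutions of the first $j$ equations converge uniformly. Their strict inequalities in (21) therefore persist for large $M$. Replace them by these solutions and set $x^\circ_{j+1}=v_M$. After reaching $j=N$, take $u=\dot x_N^\circ-f_N$. ∎

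We call this input a *pulse* with *jump* $\sigma$. It shifts every state in a bounded set by nearly the same vector, without any measurement.

**Theorem 4.** *Let Assumption 3 hold. For every $R>0$ there is $\delta_0>0$ with the following property. For every $\Gamma>0$, some controller for (20) keeps the state bounded and $|x_1(t)|\le\Gamma$ for all time, whenever $x_1(0)=0$, $|x(0)|\le R$, and $\|d\|_\infty\le\delta_0$.*

*Proof.* Shift $x_2$ so that $f_1(0)=0$, enlarge $R$ accordingly, and assume $R\ge1$. Write $\zeta=(x_3,\dots,x_N)$. Choose $T\le1$ so that $T|\dot\zeta|\le1$ when $u=0$, $|d|\le1$, and $|x_1|,|x_2|,|\zeta|\le R+2$. Let $\tau=T/M$ for an integer $M\ge2$.

The controller works in periods of $M$ cycles. Each cycle is a *coast* of length $\tau$ with $u=0$, followed by a pulse. By Lemma 2, a finite list of pulses realizes every jump in a fixed ball with error at most $\tau^2$, from every state in the box above. All jumps used below lie in a ball depending only on $R$.

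We show that a period starting with

$$|x_1|\le\tau,\qquad |x_2|\le R,\qquad |\zeta|\le R \tag{22}$$

also ends with (22). Put $\vartheta=\delta_0+\tau$. We estimate under the provisional bounds $|x_1|\le(R+2)\tau$ and $|x_2|,|\zeta|\le R+2$ during coasts. All constants in $O(\cdot)$ depend only on $f$ and $R$.

*Step 1: Holding the top layer.* Let $\hat x_2$ be the change in $x_1$ over a coast, divided by $\tau$. During the coast, $f_1(x_1)=O(\tau)$ and $x_2$ changes by $O(\tau)$. Hence $\hat x_2=x_2+O(\vartheta)$. At the end of the coast, command the jump

$$\sigma_2=-\hat x_2-x_1/\tau .$$

The other components of $\sigma$ are zero, except in the last pulse of the period.

After the pulse, $x_2=-x_1/\tau+O(\vartheta)$. The next coast therefore ends with $x_1=O(\tau\vartheta)$, and the next pulse leaves $x_2=O(\vartheta)$. These two estimates then hold for the rest of the period. During the first two coasts, (22) gives $|x_1|/\tau,\ |x_2|\le R+1+O(\vartheta)$. Until the last pulse, $|\zeta|\le R+1+M\tau^2$.

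For small $\vartheta$, these estimates are strictly within the provisional bounds, which are therefore never reached. A pulse moves $x_1$ by at most $\tau^2$, so $|x_1|\le(R+2)\tau$ during pulses as well.

*Step 2: Estimating the hidden layers.* Let $z$ be $x_2$ minus the sum of the jumps $\sigma_2$ commanded so far in the period. At the end of each coast, the controller knows $z$ up to $O(\vartheta)$.

Count only coasting time. The pulses before the last one change $(z,\zeta)$ by at most $M\tau^2\le\tau$ in total. Also $(x_1,x_2)=O(\vartheta)$, except for a time $2\tau$. By Grönwall's inequality, $(z,\zeta)$ stays within $O(\vartheta)$ of the solution of

$$\dot z=x_3+f_2(0,0),\qquad \dot x_i=x_{i+1}+f_i(0,0,x_3,\dots,x_i)\quad(3\le i\le N) \tag{23}$$

with $x_{N+1}=0$ and the same initial value.

By the choice of $T$, solutions of (23) from the compact set $|z|,|\zeta|\le R$ exist on $[0,T]$. Among them, the controller selects one that minimizes the largest mismatch with its $M$ readings of $z$. The selected solution and the one just described have $z$-components within $O(\vartheta)$ of each other at the samples. Since both are Lipschitz, the same holds on all of $[0,T]$.

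In (23), the function $z$ determines $x_3$, which determines $x_4$, and so on. The map from initial values to $z\in C([0,T])$ is thus continuous and injective on a compact set, so its inverse is uniformly continuous. For small $\vartheta$, the terminal value $\hat\zeta$ of the selected solution is therefore within $1/2$ of the true $\zeta$.

*Step 3: Resetting.* In the last pulse, also command $(\sigma_3,\dots,\sigma_N)=-\hat\zeta$. Afterward $|\zeta|\le1/2+\tau^2\le R$. Together with Step 1, this restores (22).

All smallness requirements have the form $\vartheta\le\vartheta_0$, with $\vartheta_0\le1$ depending only on $f$ and $R$. Set $\delta_0=\vartheta_0/2$. Given $\Gamma$, choose $\tau\le\min\{\vartheta_0/2,\Gamma/(R+2)\}$. Each period lasts at least $T$, and the list of pulses is finite. The solution is therefore global and bounded. ∎

The essential point is that $\delta_0$ does not depend on $\Gamma$. A disturbance of fixed size is tolerated in an arbitrarily narrow corridor.

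### B. Sharpness of the Quadratic Threshold

Let $\Gamma^*(\delta)$ be the infimum of all $\Gamma$ for which some controller makes every solution from the origin with $\|d\|_\infty\le\delta$ global and keeps $|x_1|\le\Gamma$. Set $\Gamma^*(\delta)=\infty$ if there is no such $\Gamma$. The lower bounds below combine the unobserved escape of [12] with a disturbance that forces peaking.

**Theorem 5.** *In (20), let $N\ge4$, $m=1$, and $f_N=|x_N|^{p-1}x_N$ with $p>1$. Let all other $f_i$ vanish.*

*(a) If $p<p_*$, then $\Gamma^*(\delta)=0$ for every $\delta$.*

*(b) If $p<2$, then $\Gamma^*(\delta)=0$ for all sufficiently small $\delta$.*

*(c) If $p>p_*$, then $\Gamma^*(\delta)=\infty$ for all sufficiently large $\delta$.*

*(d) If $p\ge2$, then $\Gamma^*(\delta)>0$ for every $\delta>0$. The same holds for every $p>p_*$ if $d_N$ is replaced by $\langle x_N\rangle^pd_N$.*

*Proof.* Part (a) follows from Theorem 1(b) with $h_1=\Gamma^2-x_1^2$. Part (b) follows from Theorem 4.

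For (c) and (d), note that $p_*<2$, so $p>p_*$ in every case. Suppose a controller makes all solutions from the origin with $\|d\|_\infty\le\delta$ global. Let $x$ be the solution for a disturbance $(d_1,0,\dots,0)$ with $|d_1|\le\delta/4$. Define $e$ by $e(0)=0$, $e_1\equiv0$, $\dot e_j=e_{j+1}$ for $2\le j<N$, and

$$\dot e_N=f_N(x_N+e_N)-f_N(x_N)+\delta/2 .$$

For $s\ge s'$, checking equal and opposite signs separately gives

$$f_N(s)-f_N(s')\ge c\,(s-s')(|s|+|s'|)^{p-1},\qquad c=2^{1-p}.$$

Hence $e_N$ is nonnegative and increasing, and

$$\dot e_N\ge c\,e_N\max\{e_N,|x_N|\}^{p-1}+\delta/2. \tag{24}$$

It escapes at a time $t^*\le\int_0^\infty(cs^p+\delta/2)^{-1}ds$. Integrating $\dot e_N\ge ce_N^p$ from $t$ to $t^*$, and then integrating the chain $N-2$ times, gives

$$e_N(t)\le C(t^*-t)^{-1/(p-1)},\qquad 0\le e_2(t)\le C(t^*)^{\kappa}. \tag{25}$$

Here $\kappa=N-2-\frac1{p-1}>0$, and $C$ depends only on $N$ and $p$.

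The trajectory $x+e$ has the same input and output as $x$. It corresponds to the disturbance $(d_1-e_2,0,\dots,0,\delta/2)$. Since it escapes, this disturbance cannot be admissible, and so

$$C(t^*)^\kappa>\delta/4. \tag{26}$$

The upper bound on $t^*$ tends to zero as $\delta\to\infty$, which contradicts (26) for large $\delta$. This proves (c).

For (d), fix $\delta>0$ and choose $T>0$ with $C(3T)^\kappa\le\delta/4$. Then $t^*>3T$ by (26). From (24) and (25),

$$e_N(T)\ge\delta T/2,\qquad e_N(2T)\le CT^{-1/(p-1)}.$$

If $p\ge2$, then (24) gives $\frac{d}{dt}\ln e_N\ge c(|x_N|-1)$. Therefore

$$\int_T^{2T}|x_N|\,dt\le Q, \tag{27}$$

where $Q$ depends on $\delta,N,p$, but not on the controller or on $d_1$.

If $d_N$ is multiplied by $\langle x_N\rangle^p$, replace $\delta/2$ in the equation for $e_N$ by $\frac\delta2\langle x_N+e_N\rangle^p$. Then (24)–(26) remain valid, and $\dot e_N\ge\frac\delta2(|x_N|-e_N)$. Integration gives (27) for every $p>p_*$.

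Choose a smooth $\phi$ supported in $(T,2T)$, with $|\phi|\le1$, that oscillates fast enough that $\frac\delta4\|\phi^{(N-2)}\|_{L^1}\ge Q+1$. Take $d_1=\frac\delta4\operatorname{sgn}\phi^{(N-2)}$. Multiply $d_1=\dot x_1-x_2$ by $\phi^{(N-2)}$ and integrate by parts, using $x_2^{(N-2)}=x_N$. By (27),

$$Q+1\le\|\phi^{(N-1)}\|_{L^1}\sup_t|x_1(t)|+Q.$$

Thus $\Gamma^*(\delta)\ge1/\|\phi^{(N-1)}\|_{L^1}>0$. ∎

For $p_*<p<2$, parts (b) and (d) separate a known coefficient from one with arbitrarily small time-varying uncertainty. Part (d) with $p=2$ shows that, for $N\ge4$, the bound $o(|x|)$ in Assumption 3 cannot be relaxed to $O(|x|)$.

## VI. Examples

**Inverted Pendulum:** The pendulum in [1] has two layers, a disturbance in both, and the constraint $h_1=1-q^2\ge0$ on its angle. If only $q$ is measured, both layers are anchors. Moreover, $L_{g_1}h_1=-2q$ is nonzero on the boundary. Given a disturbance bound and a compact set of initial states with $|q|<1$, Theorem 1(b) keeps $|q|\le1$ without a velocity sensor. The controller has two filter states.

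**Pendulum with an Elastic Actuator:** Let $x_3$ be the torque transmitted by a second-order actuator, and consider

$$\begin{aligned}\dot x_1&=x_2+d_1,&\dot x_2&=x_3+\sin x_1+d_2,\\ \dot x_3&=x_4,&\dot x_4&=u+\langle x_3\rangle^{p_3}\langle x_4\rangle^{p_4}d_4 .\end{aligned}$$

The term $\sin x_1$ is bounded and can be absorbed into $d_2$. Theorem 3 gives the following necessary and sufficient conditions for safety at every disturbance bound.

| Sensors besides exact $x_1$ | $d_1$ present | $a(4)$ | Condition |
|---|---|---|---|
| none | no | 3 | $p_4<2$ |
| none | yes | 2 | $p_3+2p_4<3$ |
| noisy $x_2$ | yes | 2 | $p_3+2p_4<3$ |
| noisy $x_3$ | yes | 3 | $p_4<2$ |
| exact $x_3$, or noisy $x_4$ | yes | 4 | none |

With $d_1$ present and only the angle measured, a cubic stiffness uncertainty, $(p_3,p_4)=(3,0)$, is exactly critical. So is a bilinear uncertainty, $(p_3,p_4)=(1,1)$. Each defeats every controller once the disturbance bound is large. A velocity sensor does not repair this, however small its positive noise bound. A torque sensor does, however large its noise bound.

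## VII. Conclusions

For integrator chains with power-law disturbance gains, one weighted-degree inequality per term decides whether a sensor placement permits safety at every disturbance bound. The corresponding controller also applies to a class of strict-feedback systems, where it retains the full-state ISSf bound. For chains with known drift and small additive disturbances, open-loop pulses allow every growth exponent below two, independently of the depth.

The designs are semiglobal and use unconstrained inputs, which may be very large. We have not obtained an exact test for control gains that depend on unmeasured states, or for the dual-relative-degree systems of [1]. In Theorem 5, the case $p=p_*$ with large disturbances also remains open.
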